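# NECESSARY AND SUFFICIENT TAIL CONDITIONS FOR CONSISTENT ESTIMATION OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## Summary

We consider independent and identically distributed observations, and models given by one arbitrary family of tail bounds on the regression function and another on the noise. We obtain 1) a necessary and sufficient condition for the existence of an estimator converging in measure, and 2) a strictly stronger necessary and sufficient condition for the existence of an estimator converging at almost every point. Under the latter, convergence holds with probability one and in mean square. In particular, a finite noise variance alone does not make consistent estimation possible, while a known bound on it does. We also show 3) that, without tail bounds, smoothness of the joint density and of the regression function is not sufficient for any estimator.

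## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent with a common distribution $P$ on $\mathcal R^d\times\mathcal R$. Write $\mu$ for the law of $X$ and $P_x$ for the conditional law of $Y$ given $X=x$. The regression function $\eta(x)=\int y\,P_x(dy)$ and the noise $\varepsilon=Y-\eta(X)$ are defined under the following assumption, which is always in force.

ASSUMPTION (A). $\int|y|\,P_x(dy)<\infty$ for $\mu$-almost every $x$.

Noda [2] sought to free kernel regression from the boundedness of $Y$. He stated pointwise convergence with probability one when $\eta$ exists and certain continuity conditions hold, and in mean square when the conditional variance also exists. His argument uses $\mathrm E|Y|<\infty$, which does not follow from (A).

The later distribution-free theory takes $\mathrm E|Y|<\infty$ as a hypothesis. Under it, Stone [3] obtained consistency in the mean, and Devroye [5] and Greblicki, Krzyżak and Pawlak [7] obtained convergence in probability at almost every point. Algoet and Györfi [11] and Walk [13] obtained convergence with probability one for truncated, modified or recursive estimators; see also [10].

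These results do not say whether integrability is required by the problem or only by the method of averaging. Conditional quantiles can be estimated without moments [3], and so can every measurable $\eta$ when there is no noise. We determine which tail conditions on $\eta(X)$ and on $\varepsilon$ allow $\eta$ to be estimated by any method at all.

An *envelope* is a nonincreasing function $[1,\infty)\to[0,1]$. Let $\mathcal S$ and $\mathcal N$ be arbitrary nonempty families of envelopes. The model $\mathcal P(\mathcal S,\mathcal N)$ consists of all $P$ such that, for some $S\in\mathcal S$ and $N\in\mathcal N$,

$$\mathrm P\{|\eta(X)|>t\}\le S(t),\qquad \mathrm P\{|\varepsilon|>t\}\le N(t)\qquad(t\ge1).\tag{1.1}$$

An *estimator* is a sequence $\eta_n(x)$ of Borel functions of $x$ and the first $n$ observations. It is *consistent* on a model if $\mathrm E\int\min(1,|\eta_n-\eta|)\,d\mu\to0$ for every member. It is *pointwise consistent* if, for every member, $\eta_n(x)\to\eta(x)$ in probability for $\mu$-almost every $x$. The second property implies the first.

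Put

$$\Phi_T(a,b)=\sup_{N\in\mathcal N}\int_a^b\min\{T(t),N(t)\}\,dt,\tag{1.2}$$

and consider the conditions

1° $\Phi_T(M,\infty)\to0$ as $M\to\infty$, for every $T\in\mathcal S\cup\mathcal N$;

2° there are integers $1\le L_1<L_2<\cdots$ such that $\sum_j\Phi_T(L_j,L_{j+1})<\infty$ for every $T\in\mathcal S\cup\mathcal N$.

Our main results, Theorems 4.2 and 4.3, are as follows.

> *A consistent estimator on $\mathcal P(\mathcal S,\mathcal N)$ exists if and only if 1° holds. A pointwise consistent estimator exists if and only if 2° holds.*

The estimators do not use $\mu$. The conditions remain necessary when $\mu$ is any one known non-atomic law.

The minimum in (1.2) has a simple meaning. A rare large response observed near $x$ must be averaged in if it is noise, and discarded if it is a value of $\eta$ on a small neighbouring set. Only the part of a tail that can pass for noise causes this ambiguity.

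We draw four conclusions from the theorems and their method.

a) Stone's condition cannot be replaced by any non-integrable tail bound on $Y$, even if $\eta$ is known to be one of the constants 0 and 1 (Theorem 4.1).

b) No estimator is consistent under $\mathrm E\varepsilon^2<\infty$ alone. Under $\mathrm E\varepsilon^2\le B$ with $B$ known, every measurable $\eta$ can be estimated (Theorem 5.1).

c) Some moment conditions admit a consistent estimator but no pointwise consistent one (Theorem 5.2).

d) The distributional hypotheses of Theorems 2.1 and 3.1 of [2] are insufficient for every estimator. When they hold at every point, a known modulus of continuity of $\eta$ restores convergence with probability one (Section 6).

When all envelopes are integrable, sufficiency is covered by the work cited above. We know of no earlier necessary and sufficient condition. Among negative results, Bahadur and Savage [1] used remote values of small probability to exclude uniform inference on a mean, which nevertheless remains consistently estimable. Tsir Cohen, Hanneke and Kontorovich [14] give noiseless problems with unbounded loss in which any given learner has infinite risk. Their failure occurs on unobserved sets of small probability, so it does not exclude consistency in our sense.

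Our proofs borrow the device of [1], random labelling of small cells as in Devroye [6], and diagonalization against a given estimator, as used for ergodic samples by Nobel [12]. The use of alternate intervals in Theorem 4.3 is familiar from the theory of meagre filters [4].

## 2. Convergence of the estimator $\hat\eta_n$ in measure

Our estimators are truncated partitioning estimators, as in [11]. The new point is that the truncation level is chosen by comparing the apparent noise with $\mathcal N$.

For $r\ge1$ let $\mathcal A_r$ consist of the dyadic cubes of side $2^{-r}$ in $[-2^r,2^r)^d$ and the complement of their union. These partitions are nested and generate the Borel sets. The number of cells is $k_r=2^{(2r+1)d}+1$. Let $A_r(x)$ be the cell containing $x$, and let $[y]_c=\max\{-c,\min(y,c)\}$. Define

$$G_r(t,x)=\mathrm P\{|Y|>t\mid X\in A_r(x)\},\qquad m_r(M,x)=\mathrm E\{[Y]_{3M}\mid X\in A_r(x)\}.$$

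The index $r=\infty$ means conditioning on $X=x$. Both quantities are bounded martingales in $r$ under $\mu$. By martingale convergence and (A),

$$\lim_{M\to\infty}\lim_{r\to\infty}m_r(M,x)=\eta(x)\quad\text{for $\mu$-almost every }x,\tag{2.1}$$

where $M$ runs through the integers. For $1\le a\le b<\infty$ put

$$D_r(t)=\int G_r(3t,x)\{1-G_r(t,x)\}\,\mu(dx),$$

$$e_r(a,b)=\inf_{N\in\mathcal N}\int_a^b\{D_r(t)-2N(t)\}_+\,dt,\qquad U_r(a,b,x)=3\int_a^bG_r(3t,x)\,dt.$$

Since $|[y]_{3b}-[y]_{3a}|=\int_{3a}^{3b}1\{|y|>t\}\,dt$, we have

$$|m_r(b,x)-m_r(a,x)|\le U_r(a,b,x).\tag{2.2}$$

LEMMA 2.1. *Suppose that (1.1) holds. Then $e_r(a,b)\to0$ as $r\to\infty$ for fixed $a,b$. Moreover, for all $r,a,b$,*

$$\int_{\{G_r(a,x)\le1/2\}}U_r(a,b,x)\,\mu(dx)\le6e_r(a,b)+12\Phi_S(a,b)+12\Phi_N(a,b).\tag{2.3}$$

PROOF. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and let $\varepsilon'=Y'-\eta(X)$. For each $t\ge1$,

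$$D_r(t)\to\mathrm P\{|Y|>3t,\ |Y'|\le t\}\le\mathrm P\{|\varepsilon-\varepsilon'|>2t\}\le2N(t).$$

Bounded convergence gives the first assertion.

On the set in (2.3) we have $1-G_r(t,x)\ge1/2$ for $t\ge a$. So the left side is at most $6\int_a^bD_r\,dt$. Also $D_r(t)\le\mathrm P\{|Y|>3t\}\le S(t)+N(t)$. Hence, for every $N'\in\mathcal N$,

$$D_r\le(D_r-2N')_++2\min(S,N')+2\min(N,N').$$

Integrate, bound the last two terms by (1.2), and take the infimum over $N'$. ∎

For sample size $n$, let $r=r(n)$ be the largest integer with $k_r^{10}\le n$, or $r=1$ if there is no such $r\geq 1$. Define $\hat m_n,\hat D_n,\hat e_n$ as $m_r,D_r,e_r$, with the empirical distribution in place of $P$ and the value 0 on empty cells. The quantity $\hat e_n(a,b)$ is measurable for any $\mathcal N$, being a 1-Lipschitz function of $\hat D_n\in L_1[a,b]$.

LEMMA 2.2. *There are events $E_n$ such that, for all large $n$, $\mathrm P(E_n^c)\le n^{-2}$ and, on $E_n$,*

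$$|\hat e_n(a,b)-e_r(a,b)|\le2^{-r}\qquad(1\le a\le b\le r).\tag{2.4}$$

*For $\mu$-almost every $x$ there is a nonrandom $n(x)$ such that, for $n\ge n(x)$, on $E_n$,*

$$|\hat m_n(M,x)-m_r(M,x)|\le2^{-r}\qquad(1\le M\le r).\tag{2.5}$$

PROOF. Write $k=k_r$. Let $E_n$ be the event that the empirical and true probabilities of $A\times J$ differ by at most $k^{-3}$, for all $A\in\mathcal A_r$ and all intervals $J$.

An empirical distribution function deviates by more than $u$ in supremum norm with probability at most $2e^{-2nu^2}$ [8]. Apply this, for each $A$, to the variable equal to $Y$ if $X\in A$ and to $+\infty$ otherwise. We obtain $\mathrm P(E_n^c)\le2k\exp(-nk^{-6}/2)\le n^{-2}$ for large $n$.

Call a cell small if $\mu(A)<k^{-2}$. The small cells have total measure at most $1/k_r$, which is summable in $r$. Thus almost every $x$ lies in a small cell for only finitely many $r$.

On $E_n$, in every other cell, the empirical conditional probability of each interval is within $2/k$ of the true one. In such a cell the left side of (2.5) is at most $12r/k$. Furthermore $\sup_t|\hat D_n-D_r|\le k^{-2}+4/k+1/k\le6/k$, so the left side of (2.4) is at most $6r/k$. Finally $12r/k_r\le2^{-r}$ for large $r$. ∎

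Let $M_n$ be the least minimizer of $1/M+\hat e_n(1,M)$ over $M\in\{1,\dots,r\}$, and put

$$\hat\eta_n(x)=\hat m_n(M_n,x).\tag{2.6}$$

This estimator does not depend on $\mathcal S$.

THEOREM 2.1. *Suppose that 1° holds. Then, for every member of $\mathcal P(\mathcal S,\mathcal N)$, $\int\min(1,|\hat\eta_n-\eta|)\,d\mu\to0$ with probability one.*

PROOF. With probability one, $E_n$ occurs for all large $n$. Then, for each fixed $M$ and all large $n$,

$$1/M_n+e_r(1,M_n)\le1/M+e_r(1,M)+2^{1-r}.$$

By Lemma 2.1, $M_n\to\infty$ and $e_r(1,M_n)\to0$.

Fix an integer $a$. Markov's inequality gives $\mu\{G_r(a,\cdot)>1/2\}\le2\mathrm P\{|Y|>a\}$. By (2.2), (2.3) and $e_r(a,M_n)\le e_r(1,M_n)$,

$$\limsup_n\int\min\{1,|m_r(M_n,x)-m_r(a,x)|\}\,\mu(dx)\le2\mathrm P\{|Y|>a\}+12\Phi_S(a,\infty)+12\Phi_N(a,\infty).$$

The right side tends to 0 as $a\to\infty$. Now (2.1) and (2.5) complete the proof. ∎

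## 3. Convergence of the estimator $\tilde\eta_n(x)$ with probability one and in mean square

Let $L_j$ be as in 2°. Let $J_n$ be the largest $J$ such that $L_J\le r$ and $\hat e_n(L_j,L_{j+1})\le2^{-j}$ for all $j<J$. Put

$$\tilde\eta_n(x)=\hat m_n(L_{J_n},x),\tag{3.1}$$

with $\tilde\eta_n=0$ as long as $r<L_1$.

Fix $P$ satisfying (1.1). Let $s_j$ be the least integer $s\ge j$ with $e_s(L_j,L_{j+1})\le2^{1-j}$. It is nonrandom, and it exists by Lemma 2.1.

LEMMA 3.1. *Under 2°, for $\mu$-almost every $x$,*

$$V_i(x)=\sup_{r\ge1}\sum_{j\ge i,\ s_j\le r}U_r(L_j,L_{j+1},x)\to0\qquad(i\to\infty).$$

PROOF. The set $H_j=\{x:G_{s_j}(L_j,x)\le1/2\}$ is a union of cells of $\mathcal A_{s_j}$. Therefore $1_{H_j}U_r(L_j,L_{j+1},\cdot)$ is a nonnegative martingale for $r\ge s_j$, and

$$Z_r=\sum_{j\ge i,\ s_j\le r}1_{H_j}U_r(L_j,L_{j+1},\cdot)$$

is a nonnegative submartingale. Evaluating the mean of the $j$th term at time $s_j$, we get from (2.3)

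$$\int Z_r\,d\mu\le\beta_i=12\sum_{j\ge i}\{2^{-j}+\Phi_S(L_j,L_{j+1})+\Phi_N(L_j,L_{j+1})\}.$$

If $\sup_rG_r(L_i,x)\le1/2$, then $x\in H_j$ for all $j\ge i$, and $V_i(x)=\sup_rZ_r(x)$. Two applications of Doob's maximal inequality give, for $\alpha>0$,

$$\mu\{V_i>\alpha\}\le\beta_i/\alpha+2\mathrm P\{|Y|>L_i\}\to0.$$

Since $V_i$ is nonincreasing in $i$, the lemma follows. ∎

THEOREM 3.1. *Suppose that 2° holds. Then, for every member of $\mathcal P(\mathcal S,\mathcal N)$ and $\mu$-almost every $x$,*

$$\mathrm P\{\lim_n\tilde\eta_n(x)=\eta(x)\}=1,\qquad\lim_n\mathrm E[\tilde\eta_n(x)-\eta(x)]^2=0.$$

PROOF. Fix $i$. By Lemma 2.1 and (2.4), $J_n\ge i$ on $E_n$ for all large $n$. If $j<J_n$, then $j\le L_j\le r$, and on $E_n$

$$e_r(L_j,L_{j+1})\le2^{-j}+2^{-r}\le2^{1-j}.$$

Hence $s_j\le r$. By (2.2) and (2.5), for almost every $x$ and all large $n$, on $E_n$,

$$|\tilde\eta_n(x)-\eta(x)|\le2^{-r}+V_i(x)+|m_r(L_i,x)-\eta(x)|.$$

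The right side is nonrandom. By (2.1) and Lemma 3.1 it tends to 0 when first $n\to\infty$ and then $i\to\infty$.

Off $E_n$ the error is at most $3r+|\eta(x)|$, and $r=O(\log n)$. Both assertions follow from $\mathrm P(E_n^c)\le n^{-2}$. ∎

## 4. Necessity of the conditions 1° and 2°

In this section $X$ has the uniform law $\lambda$ on $[0,1)$, regarded as a circle. The results carry over to any non-atomic $\mu$ on $\mathcal R^d$ by a measure-preserving Borel isomorphism. They also hold for randomized estimators, on averaging the functions $\Psi_k$ below over the randomization.

We repeatedly use the following fact. If two laws are within $u$ in total variation, the expectations of a $[0,1]$-valued function of $n$ observations differ by at most $nu$.

LEMMA 4.1. *Let $P^0_x,\dots,P^s_x$ be conditional laws, $(p_0,\dots,p_s)$ a probability vector and $I$ an arc. Let $Q_x=\sum p_iP_x^i$ on $I$ and $Q_x=P^0_x$ elsewhere. Let $\Psi$ be a $[0,1]$-valued Borel function of $n$ observations, and let $u>0$.*

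*Then $I$ can be partitioned into finite unions of intervals $A_0,\dots,A_s$, with $\lambda(A_i)=p_i\lambda(I)$, such that*

$$\mathrm E_{P'}\Psi\le\mathrm E_Q\Psi+u,$$

*where $P'_x=P^i_x$ on $A_i$ and $P'_x=P^0_x$ off $I$.*

PROOF. Cut $I$ into $m$ equal cells. Divide each cell in the proportions $p_0,\dots,p_s$, and rotate the division cyclically within the cell by a uniform amount, independently for different cells. Let $A_i$ be the union of the $i$th pieces.

Points in different cells receive independent labels with law $(p_i)$. So, given $X_1,\dots,X_n$ with no two in one cell, the law of the responses averaged over the rotations is $\bigotimes_jQ_{X_j}$. Two points share a cell with probability at most $n^2/m$. The average of $\mathrm E_{P'}\Psi$ is thus at most $\mathrm E_Q\Psi+n^2/m$. Take $m>n^2/u$ and rotations for which $\mathrm E_{P'}\Psi$ does not exceed its average. ∎

A *block* is a nonzero measure $\rho$ on finitely many integers $\ge2$ whose first moment $\ell(\rho)$ is at most 1. Write $|\rho|$ for its mass, $\mathrm{lo}(\rho)$ and $\mathrm{hi}(\rho)$ for the ends of its support, and $\mathrm{at}(\rho)$ for the mass of its smallest atom. Then $|\rho|\le\ell(\rho)/\mathrm{lo}(\rho)$.

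A block lies *under* an envelope $T$ if $2\rho((t-1,\infty))\le T(t)$ for all $t\ge1$. A *chain* is a finite or infinite sequence of blocks with

$$\mathrm{lo}(\rho_{k+1})\ge\max\{4\,\mathrm{hi}(\rho_k),\ 2/\mathrm{at}(\rho_k)\}.$$

LEMMA 4.2. (i) *If $3\le L<L'$ are integers and $\int_L^{L'}T\,dt>0$, there is a block under $T$, supported in $[L-1,L'-1]$, with $\ell(\rho)=\min\{1,\frac12\int_L^{L'}T\,dt\}$.*

(ii) *In a chain, $\sum_{j\ge k}|\rho_j|\le2/\mathrm{lo}(\rho_k)$. If all its blocks lie under $T$, then $\sum_j\rho_j((t-1,\infty))\le T(t)$ for $t\ge1$.*

PROOF. (i) Define a measure on $\{L-1,\dots,L'-1\}$ by giving $[i,\infty)$ the mass $T(i+1)/2$ for each $i$ in this set. It satisfies the required tail inequality, and its first moment is at least $\frac12\int_L^{L'}T\,dt$. Multiply it by a suitable constant not exceeding 1.

(ii) The first bound follows by summing a geometric series. For the second, let $\rho_k$ be the first block charging $(t-1,\infty)$, if there is one. The later blocks have total mass at most $\mathrm{at}(\rho_k)\le\rho_k((t-1,\infty))$. So the sum is at most $2\rho_k((t-1,\infty))$. ∎

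THEOREM 4.1. *Let $T$ be an envelope with $\int_1^\infty T\,dt=\infty$. Let $\mathcal C_T$ be the class of laws such that $X$ is uniform, almost every $P_x$ has finite support, $\mathrm P\{|Y|>t-1\}\le T(t)$ for $t\ge1$, and either $\eta\equiv0$ or $\eta\equiv1$. No estimator is consistent on $\mathcal C_T$.*

PROOF. Suppose that $\eta_n$ is consistent. We construct a chain $\rho_1,\sigma_1,\rho_2,\sigma_2,\dots$ of blocks under $T$ with first moment 1. By Lemma 4.2 (i), each block can begin as far out as we wish.

Along with it we construct laws $P_k$ with finitely supported conditional laws of mean 0. Under $P_k$, the law of $|Y|$ restricted to $(0,\infty)$ will be at most $\sum_{j\le k}(\rho_j+\sigma_j)$. Start with $P_{0,x}=\delta_0$ and $n_0=0$.

Given $P_{k-1}$, choose $\rho_k$ and put

$$Q_{k,x}=(1-|\rho_k|)P_{k-1,x}+\rho_k.$$

Its regression function is 1, and $Q_k\in\mathcal C_T$ by Lemma 4.2 (ii). So there is $n_k>n_{k-1}$ such that

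$$\mathrm E_{Q_k}\Psi_k\le2^{-k},\qquad\Psi_k=\lambda\{x:|\eta_{n_k}(x)-1|>1/4\}.$$

Lemma 4.1 gives disjoint sets $A_{k,y}$ of measure $\rho_k\{y\}$ and a law $P_k'$ with $\mathrm E_{P'_k}\Psi_k\le2^{1-k}$. Here $P'_{k,x}=\delta_y$ on $A_{k,y}$, and $P'_{k,x}=P_{k-1,x}$ elsewhere.

Now choose $\sigma_k$ with $\mathrm{lo}(\sigma_k)\ge2^{k+1}n_k$, and let $\check\sigma_k$ be its reflection in the origin. Put

$$P_{k,x}=\frac{\delta_y+y\check\sigma_k}{1+y|\sigma_k|}\qquad(x\in A_{k,y}),$$

and $P_{k,x}=P_{k-1,x}$ elsewhere. These laws have mean 0. Since $\sum_yy\rho_k\{y\}=1$, the required bound on the law of $|Y|$ holds, and $P_k$ is within $|\sigma_k|$ of $P'_k$ in total variation.

As $\sum|\rho_k|<\infty$, the sequence $P_{k,x}$ is eventually constant for almost every $x$. Its limit defines $P\in\mathcal C_T$ with $\eta\equiv0$. The distance from $P$ to $P_k'$ is at most

$$|\sigma_k|+\sum_{j>k}|\rho_j|\le2^{-k}/n_k.$$

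Hence $\mathrm E_P\Psi_k\le3\cdot2^{-k}$. Thus $\eta_{n_k}$ converges to 1 under $P$, a contradiction. ∎

We next treat the envelopes of the regression function. Fix an estimator $\eta_n$ which is consistent on $\mathcal P=\mathcal P(\mathcal S,\mathcal N)$. We define *admissible* finite sequences of blocks recursively. To each we attach, once and for all, a function $F_k$, a sample size $n_k$ and a threshold $\Lambda(\rho_1,\dots,\rho_k)$. The empty sequence is admissible, with $F_0=0$, $n_0=0$ and $\Lambda=2$.

Let $(\rho_1,\dots,\rho_{k-1})$ be admissible, and let $\mathrm{lo}(\rho_k)\ge\Lambda(\rho_1,\dots,\rho_{k-1})$. Let $I_k$ be the half-open arc of length $\ell_k=\ell(\rho_k)$ beginning at $\ell_1+\dots+\ell_{k-1}$ modulo 1. Put

$$Q_{k,x}=\Big(1-\frac{|\rho_k|}{\ell_k}\Big)\delta_{F_{k-1}(x)}+\frac{\rho_k}{\ell_k}\quad(x\in I_k),\qquad Q_{k,x}=\delta_{F_{k-1}(x)}\quad(x\notin I_k),$$

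and let $q_k$ be the regression function of $Q_k$. We call $(\rho_1,\dots,\rho_k)$ admissible if $Q_k\in\mathcal P$.

In that case choose $n_k>n_{k-1}$ such that

$$\mathrm E_{Q_k}\Psi_k\le2^{-k},\qquad\Psi_k=\lambda\{|\eta_{n_k}-q_k|>1/4\}.$$

By Lemma 4.1, change $F_{k-1}$ to $y$ on a set of measure $\rho_k\{y\}$, for each $y$, so that the resulting function $F_k$ gives $\mathrm E\Psi_k\le2^{1-k}$ when $Y=F_k(X)$. Finally put

$$\Lambda(\rho_1,\dots,\rho_k)=\max\{4\,\mathrm{hi}(\rho_k),\ 2/\mathrm{at}(\rho_k),\ 2^{k+1}n_k\}.$$

LEMMA 4.3. *Let $\rho_1,\rho_2,\dots$ all lie under one $S\in\mathcal S$, and let each $\rho_k$ lie under some $N_k\in\mathcal N$. Suppose that $\mathrm{lo}(\rho_k)\ge\Lambda(\rho_1,\dots,\rho_{k-1})$ whenever the right side is defined. Then every initial segment is admissible. If the sequence is infinite, there is $P\in\mathcal P$ with $\varepsilon=0$ such that*

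$$\int_{I_k}\mathrm P\{|\eta_{n_k}(x)-\eta(x)|<1/2\}\,dx\le5\cdot2^{-k}\qquad(k\ge1).\tag{4.1}$$

PROOF. Suppose that $(\rho_1,\dots,\rho_{k-1})$ is admissible. We have $0\le F_{k-1}\le\mathrm{lo}(\rho_k)/4$ and $|\rho_k|/\ell_k\le1/\mathrm{lo}(\rho_k)$. Therefore

$$F_{k-1}+3/4\le q_k\le F_{k-1}+1\quad\text{on }I_k,\tag{4.2}$$

and $q_k=F_{k-1}$ elsewhere. The law of $F_{k-1}$ on $(0,\infty)$ is at most $\sum_{j<k}\rho_j$. So Lemma 4.2 (ii) gives $\lambda\{q_k>t\}\le S(t)$ for $t\ge1$.

Under $Q_k$ the noise lies in $[-1,0]$ unless $Y$ takes a value $y$ in the support of $\rho_k$. This happens with probability $\rho_k\{y\}$, and the noise then lies in $[0,y]$. Its tail is therefore at most $N_k$. Hence $Q_k\in\mathcal P$, and admissibility follows by induction.

Since $\sum|\rho_k|<\infty$, the sequence $F_k(x)$ is eventually constant almost everywhere. Let $\eta$ be its limit and $P$ the law of $(X,\eta(X))$. By Lemma 4.2 (ii), $P\in\mathcal P$ and

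$$\lambda\{\eta\ne F_k\}\le2^{-k}/n_k,\qquad\lambda\{\eta\ne F_{k-1}\}\le2^{1-k}.$$

The first bound gives $\mathrm E_P\Psi_k\le3\cdot2^{-k}$. If $x\in I_k$, $\eta(x)=F_{k-1}(x)$ and $|\eta_{n_k}(x)-q_k(x)|\le1/4$, then the error at $x$ is at least $1/2$, by (4.2). This proves (4.1). ∎

THEOREM 4.2. *An estimator consistent on $\mathcal P(\mathcal S,\mathcal N)$ exists if and only if 1° holds.*

PROOF. Sufficiency is Theorem 2.1. Suppose that a consistent estimator exists.

For $N\in\mathcal N$ we have $\mathcal C_N\subset\mathcal P$, because $|\eta|\le1$ and $|\varepsilon|\le|Y|+1$ in that class. By Theorem 4.1, every $N\in\mathcal N$ is integrable. This gives 1° for $T\in\mathcal N$.

If 1° fails for some $S\in\mathcal S$, there is $c>0$ with $\Phi_S(M,\infty)>c$ for every $M$. By Lemma 4.2 (i), there are blocks beginning arbitrarily far out, each under $S$ and under some member of $\mathcal N$, with $\ell\ge\min(1,c/2)$. Choose them successively as Lemma 4.3 requires. Then (4.1) contradicts consistency. ∎

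THEOREM 4.3. *The following are equivalent.*

(i) *Some estimator is pointwise consistent on $\mathcal P(\mathcal S,\mathcal N)$.*

(ii) *Some estimator converges with probability one and in mean square at $\mu$-almost every point, for every member of $\mathcal P(\mathcal S,\mathcal N)$.*

(iii) *Condition 2° holds.*

PROOF. By Theorem 3.1 it remains to derive (iii) from (i). The estimator in (i) is consistent, so $\Lambda$ is defined as above and all members of $\mathcal N$ are integrable.

We construct the levels from $\Lambda$. Put $L_1=3$ and $L_2=4$. When $L_{j+1}$ is known, let $\mathcal B_j$ be the finite set of blocks supported in $[L_j-1,L_{j+1}-1]$ whose atoms have masses that are multiples of $2^{-j}L_{j+1}^{-2}$. Only finitely many admissible sequences can be formed from $\mathcal B_1\cup\dots\cup\mathcal B_j$. Choose $L_{j+2}>L_{j+1}$ so that $L_{j+2}-1$ exceeds all their thresholds.

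For $T\in\mathcal N$ the series in 2° is at most $\int_1^\infty T\,dt<\infty$. Suppose that it diverges for some $S\in\mathcal S$, and write $c_j=\Phi_S(L_j,L_{j+1})$. Then $\sum c_j$ diverges over the even $j$ or over the odd $j$. Keep only the indices of that parity with $c_j>0$.

For each of them, Lemma 4.2 (i) gives a block in $[L_j-1,L_{j+1}-1]$, under $S$ and under some member of $\mathcal N$, with first moment at least $\min(1,c_j/4)$. Round its masses down to multiples of $2^{-j}L_{j+1}^{-2}$. This lowers the first moment by at most $2^{-j}$ and leaves either zero or a member of $\mathcal B_j$.

List the nonzero results as $\rho_1,\rho_2,\dots$. Then $\sum\ell_k=\infty$. Consecutive blocks come from indices differing by at least 2, so Lemma 4.3 applies by the choice of the levels.

The arcs $I_k$ cover every point of the circle infinitely often. Summing (4.1) over $k$ shows that, for almost every $x$,

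$$\mathrm P\{|\eta_{n_k}(x)-\eta(x)|<1/2\}\to0$$

along the infinitely many $k$ with $x\in I_k$. This contradicts (i). ∎

*Remark 4.1.* If $\mathcal S$ is countable, 1° and 2° are equivalent. Indeed, 1° makes every member of $\mathcal N$ integrable, and we may choose $L_j$ so that $\Phi_S(L_j,\infty)\le2^{-j}$ for the first $j$ members of $\mathcal S$. In particular, when nothing is assumed about $\eta$, so that $\mathcal S=\{1\}$, both conditions reduce to $\sup_{N\in\mathcal N}\int_M^\infty N\,dt\to0$.

## 5. Consistency under moment conditions

THEOREM 5.1. *Let $a\ge0$, $b>0$ and $B>0$, where $a=0$ means no condition on $\eta$.*

(i) *The class defined by $\mathrm E|\eta(X)|^a<\infty$ and $\mathrm E|\varepsilon|^b<\infty$ admits a consistent estimator if and only if $a\ge1$ and $b\ge1$.*

(ii) *The class defined by $\mathrm E|\eta(X)|^a<\infty$ and $\mathrm E|\varepsilon|^b\le B$ admits a consistent estimator if and only if either $b>1$, or $b=1$ and $a\ge1$.*

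*In each positive case, convergence with probability one and in mean square at $\mu$-almost every point is attainable.*

PROOF. For sufficiency, take as envelopes the tails that occur in the class. If $a,b\ge1$, all of them are integrable. If $b>1$ in (ii), the noise tails are bounded by the integrable function $Bt^{-b}$. In both cases 2° holds with any levels.

For necessity, we may take $B$ as large as we wish by rescaling $Y$. If $b<1$, both classes contain $\mathcal C_T$ with $T(t)=1/t$, and Theorem 4.1 applies.

If $a<1$, let $S(t)=1/t$ and $\mathcal N=\{M^{-1}1_{[1,M)}:M\ge2\}$. Then $\mathcal P(\{S\},\mathcal N)$ is contained in the class (i) for every $b$, and in the class (ii) for $b=1$. Since $\Phi_S(M/2,\infty)\ge1/2$ for all $M\ge2$, condition 1° fails. ∎

For power moments, estimation is thus possible only when the responses are integrable or the noise is uniformly integrable. In general there are further cases, and 1° and 2° differ.

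Let $c_0,c_1,\dots$ be positive integers with $|c_{i+1}-c_i|\le1$, in which every positive integer occurs infinitely often. Put $c(t)=c_i$ on $[2^i,2^{i+1})$, and

$$\varphi(t)=\int_1^{\max(1,t)}c(s)\,ds,\qquad\psi(t)=\int_1^{\max(1,t)}\frac{ds}{c(s)}.$$

THEOREM 5.2. *The class defined by $\mathrm E\psi(|\eta(X)|)<\infty$ and $\mathrm E\varphi(|\varepsilon|)\le1$ admits a consistent estimator but no pointwise consistent estimator.*

PROOF. The class is $\mathcal P(\mathcal S,\mathcal N)$ with $\mathcal S=\{S:\int S/c<\infty\}$ and $\mathcal N=\{N:\int cN\le1\}$. Note that $\mathcal N\subset\mathcal S$. Since $\min(S,N)\le\sqrt{SN}$, the Schwarz inequality gives

$$\Phi_S(M,\infty)^2\le\int_M^\infty\frac{S}{c}\,dt\to0.$$

So 1° holds.

If $c_i=m$, put $N_i=(2^{i+2}m)^{-1}1_{[1,2^{i+1})}$. For $0\le l\le i$ we have $m/(l+1)\le c_{i-l}\le m+l$. Hence

$$\int cN_i\,dt\le1,\qquad\int\frac{N_i}c\,dt\le\frac1{m^2},\qquad\int_{2^i}^{2^{i+1}}N_i\,dt=\frac1{4m}.$$

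Given any levels $L_j$, choose $i_m$ with $c_{i_m}=m$ and $2^{i_m}\ge L_1$, so sparse that no $[L_j,L_{j+1}]$ meets two of the intervals $[2^{i_m},2^{i_m+1}]$. Then $S=\sup_mN_{i_m}$ belongs to $\mathcal S$, and

$$\sum_j\Phi_S(L_j,L_{j+1})\ge\sum_m\frac1{4m}=\infty.$$

So 2° fails. ∎

*Remark 5.1.* This class contains non-integrable responses, as the envelope $S$ shows. Its noise is not uniformly integrable, as the $N_i$ with $c_i=1$ show.

## 6. Consistency under continuity conditions

We return to the setting of [2], where $d=1$, $(X,Y)$ has a density $f$, and $X$ has density $g$. No tail bound is imposed. Let $\gamma$ be the standard normal density.

Let $\mathcal D$ be the class of laws with the following properties:

- $X$ is uniform on $(0,1)$, and $f$ is positive and infinitely differentiable on $(0,1)\times\mathcal R$;
- for every $x\in(0,1)$, $f(x,\cdot)=\gamma$ outside a bounded set;
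- $\eta$ is infinitely differentiable, with values in $[0,1]$.

All conditional moments are then finite at every point of $(0,1)$.

THEOREM 6.1. *No estimator is consistent on $\mathcal D$. In particular, for every estimator there is a member of $\mathcal D$ for which convergence in probability fails on a set of points of positive measure.*

PROOF. For $k\ge1$ and $\alpha>0$ there is a smooth function $v_{k,\alpha}$, compactly supported in $(k,\infty)$, such that

$$v_{k,\alpha}\ge-\alpha\gamma,\qquad\int v_{k,\alpha}\,dy=0,\qquad\int yv_{k,\alpha}\,dy=1,\qquad\int|v_{k,\alpha}|\,dy\le2\alpha.$$

Indeed, take a nonzero smooth $u$ supported in $(k,k+1)$ with $0\le u\le\alpha\gamma$, and put $v_{k,\alpha}(y)=u(y-z)-u(y)$ with $z=1/\int u$.

Suppose that $\eta_n$ is consistent. We construct sample sizes $1=n_0<n_1<\cdots$ and densities

$$f_k(x,y)=\gamma(y)+\sum_{j=1}^ka_j(x)\{v_j(y)+w_j(y)\},$$

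where

$$\alpha_j=16^{-j}/n_{j-1},\qquad v_j=v_{j,\alpha_j},\qquad w_j(y)=v_{j,\alpha_{j+1}}(-y).$$

The $a_j$ will be smooth, with $0\le a_j\le4^j$ and with disjoint compact supports in $(0,1)$ of measure at most $4^{-j}$. Each $f_k$ is then positive and has regression function 0.

Given $f_{k-1}$, choose a smooth $b_k$ with values in $[0,1]$ which equals 1 on a set of measure at least $1/2$, and whose compact support avoids those of $a_1,\dots,a_{k-1}$. The density $f_{k-1}+b_kv_k$ belongs to $\mathcal D$ and has regression function $b_k$. Choose $n_k$ so that, under this density,

$$\mathrm E\Psi_k\le2^{-k},\qquad\Psi_k=\lambda\{|\eta_{n_k}-b_k|>1/4\}.$$

This density is a mixture of $f_{k-1}$ and $f_{k-1}+4^kb_kv_k$, with weight $4^{-k}$ on the latter. Lemma 4.1 gives a finite union of intervals $A$, of measure $4^{-k}$, such that $\mathrm E\Psi_k\le2^{1-k}$ under $f_{k-1}+4^kb_k1_Av_k$.

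Replace $1_A$ by a sufficiently close $L_1$-approximation which is smooth, takes values in $[0,1]$ and is supported in the interior of $A$. Multiplied by $4^kb_k$, it gives $a_k$ such that $\mathrm E\Psi_k\le3\cdot2^{-k}$ under $f_{k-1}+a_kv_k$. This completes the step.

Let $f=\lim f_k$. The sum is locally finite in $y$, and at most one term is nonzero for each $x$. Hence $f\in\mathcal D$ and $\eta\equiv0$. Since $\int a_j\,dx\le1$, the $L_1$-distance between $f$ and $f_{k-1}+a_kv_k$ is at most $4\sum_{j>k}\alpha_j\le16^{-k}/n_k$. Thus $\mathrm E\Psi_k\to0$ under $f$. As $b_k=1$ on half of the interval, this contradicts consistency. ∎

THEOREM 6.2. *Let $\omega$ be a given nondecreasing function with $\omega(0+)=0$. There is an estimator with the following property. Suppose that $g$ is continuous, that $f(x,y)$ is continuous in $x$ for each $y$, and that $\int|y|f(x,y)\,dy<\infty$ for every $x$. Suppose also that*

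$$|\eta(x)-\eta(x')|\le\omega(|x-x'|)\quad\text{whenever }g(x)g(x')>0.$$

*Then, with probability one, $\eta_n(x)\to\eta(x)$ at every $x$ with $g(x)>0$.*

PROOF. Enumerate the open intervals with rational ends as $J_1,J_2,\dots$. Call $J_i$ good if $\mu(J_i)>0$ and $\mathrm E\{|Y|\mid X\in J_i\}<\infty$.

By Fatou's lemma the sets $\{x:\int|y|f(x,y)\,dy\le m\}$, $m=1,2,\dots$, are closed, and they cover the line. By Baire's theorem, every neighbourhood of a point with $g(x)>0$ contains a good interval.

Let $W_{n,i}$ be the sample mean of $|Y|$ over the observations with $X\in J_i$, with $W_{n,i}=\infty$ if there are none. By the strong law, the following holds on one event of probability one. For good $J_i$, the sample means of $Y$ and $|Y|$ converge to their conditional expectations. For all other $i$, $W_{n,i}\to\infty$.

Given $x$ and $j$, choose the first minimizer of $i+W_{n,i}$ among the $J_i\subset(x-1/j,x+1/j)$. Let $\theta_{n,j}$ be the sample mean of $Y$ on that interval, or 0 if it contains no observation.

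If $g(x)>0$, the minimum stays bounded for large $n$. So the chosen interval eventually belongs to a fixed finite set of good intervals. Consequently, for each $j$, the closed interval $C_{n,j}$ with centre $\theta_{n,j}$ and radius $\omega(1/j)+1/j$ contains $\eta(x)$ for all large $n$.

We finish by intersecting intervals, as in [9]. Let $\eta_n(x)$ be the midpoint of $C_{n,1}\cap\dots\cap C_{n,k}$, where $k\le n$ is the largest index for which this set is nonempty. For each fixed $j$ we eventually have $k\ge j$, and then

$$|\eta_n(x)-\eta(x)|\le2\{\omega(1/j)+1/j\}.$$

Letting $j\to\infty$ proves the theorem. ∎

*Remark 6.1.* By Theorem 6.1, knowledge of $\omega$ cannot be dropped. Continuity of $f$ cannot be dropped either, even for constant $\eta$. Adding an independent normal variable to $Y$ in Theorem 4.1 produces laws with a joint density, and a consistent estimator for these would give a randomized consistent estimator on $\mathcal C_T$.
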